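\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Fact}{Fact}
\newenvironment{proof}{\noindent{\textbf{Proof }}}{$\Box$\medskip}

\newcommand\mbR{\mathbb{R}}
\newcommand\mbC{\mathbb{C}}
\newcommand\mbH{\mathbb{H}}
\newcommand\mcA{\mathcal{A}}
\newcommand\mcB{\mathcal{B}}
\newcommand\mcK{\mathcal{K}}
\newcommand\mcT{\mathcal{T}}
\newcommand\av{\mathbf{E}}
\newcommand\one{\mathbf{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\im{\operatorname{Im}}
\newcommand\re{\operatorname{Re}}
\newcommand\rank{\operatorname{rank}}
\newcommand\diag{\operatorname{diag}}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}

\begin{document}
\title{\bf Correlation Generation between Untrusted Players:\\ When Is Kitaev's Bound the Only Obstruction?}
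\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players want to sample a correlation by exchanging quantum messages. They have no referee, and each knows only a list of the utility functions that the other might have. Kitaev's product inequality limits how well they can protect themselves, and it is tight for weak coin flipping, strong coin flipping and dice rolling. We ask:
\begin{quote}
\emph{Can quantum players sample with every guarantee that Kitaev's inequality allows?}
\end{quote}
We find the exact threshold, for protocols with abort, any finite number of alternating messages, and error tending to zero.
\begin{enumerate}
\item The answer is yes if the correlation has rank at most two, or if one of the lists has a single utility function. This determines all tradeoffs between bias and cheat detection in quantum coin flipping. It also determines the lotteries that can be generated in equilibrium in an $n$-city Battle of the Sexes with known utilities. The proof reduces the existence of protocols to a factorization of Cauchy transforms.
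\item The answer is no in the first remaining case. We give a fair three-sided die and two utility functions per player that satisfy all of Kitaev's inequalities, and for which every protocol has error above a positive constant. The obstruction comes from the non-amenability of the free group.
\end{enumerate}
\end{abstract}

\section{Introduction}
\subsection{Equilibria without a referee}
A correlated equilibrium has to be sampled by someone. Zhang \cite{Zha10} studied the cost of this step, both for trusted devices and for players who may deviate. He observed that if the referee is removed altogether, then generating the fair equilibrium of the Battle of the Sexes amounts to weak coin flipping. His eighth open problem asks for which games an equilibrium can be generated with finite communication, classical or quantum, exactly or with small error. We study the quantum, small-error version of this extension of coin flipping.

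Suppose that Alice and Bob must choose among $n$ cities and have agreed on a lottery $p$. Each values the cities differently, and neither need know exactly how the other values them. They want a protocol that draws a city from $p$ and that neither of them can profitably manipulate.

\subsection{Quantum coin flipping}
Kitaev proved that the probabilities with which the two players can force an outcome have product at least the honest probability of that outcome \cite{ABDR04,GW07}. Later work matched this bound in one case after another. Mochon \cite{Moc07} obtained weak coin flipping with arbitrarily small bias. Chailloux and Kerenidis \cite{CK09} deduced optimal strong coin flipping, and Aharon and Silman \cite{AS10} deduced optimal dice rolling. H\"anggi and Wullschleger \cite{HW11} showed that Kitaev's inequalities describe all attainable values of the four forcing probabilities of a coin. These results suggest that the inequality may be the only obstruction to mistrustful sampling.

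\subsection{Our Results}
\subsubsection{Model}
A protocol consists of finitely many alternating, finite-dimensional quantum messages. The players share nothing at the start and are computationally unbounded. At the end Alice outputs $x\in\mathcal X\cup\{\bot\}$ and Bob outputs $y\in\mathcal Y\cup\{\bot\}$, where $\mathcal X,\mathcal Y$ are finite and $\bot$ means abort.

\begin{Def}
A \emph{task} $(p,\mcA,\mcB)$ consists of a distribution $p$ on $\mathcal X\times\mathcal Y$, a finite set $\mcA$ of nonnegative functions on $\mathcal X$, and a finite set $\mcB$ of nonnegative functions on $\mathcal Y$. All these functions are set to $0$ on $\bot$. The task is \emph{feasible} if for every $\epsilon>0$ there is a protocol in which
\begin{enumerate}
\item the output of two honest players is within total variation distance $\epsilon$ of $p$;
\item if Alice is honest, then $\av[a(x)]\le1+\epsilon$ for every $a\in\mcA$ and every strategy of Bob;
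\item if Bob is honest, then $\av[b(y)]\le1+\epsilon$ for every $b\in\mcB$ and every strategy of Alice.
\end{enumerate}
\end{Def}

Thus $\mcA$ lists the possible utilities of Bob, as functions of Alice's output, scaled so that he is allowed payoff $1$. Weak coin flipping is the fair coin with $\mcA=\{(2,0)\}$ and $\mcB=\{(0,2)\}$. Optimal strong coin flipping has $\mcA=\mcB=\{(\sqrt2,0),(0,\sqrt2)\}$. Kitaev's argument shows that every feasible task satisfies
\begin{equation}\label{eq:K}
\av_{(x,y)\leftarrow p}[a(x)b(y)]\le1,\qquad\forall a\in\mcA\cup\{\one\},\ \forall b\in\mcB\cup\{\one\},
\end{equation}
where $\one$ is the constant function. We call \eqref{eq:K} \emph{Kitaev's condition}.

\subsubsection{Question and answer}
\begin{quote}
\emph{Central Question: Is every task that satisfies Kitaev's condition feasible?}
\end{quote}
Write $P$ for $p$ viewed as a matrix.

\begin{Thm}\label{thm:main}
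\begin{enumerate}
\item A task satisfying \eqref{eq:K} is feasible if $\rank(P)\le2$, or if $\min\{|\mcA|,|\mcB|\}\le1$.
\item Let $p$ be uniform on $\{(1,1),(2,2),(3,3)\}$, and let
\begin{equation}\label{eq:die}
\mcA=\{(3,0,0),\,(2,0,1)\},\qquad\mcB=\{(1,2,0),\,(0,0,3)\}.
\end{equation}
This task satisfies \eqref{eq:K} and is not feasible.
\end{enumerate}
\end{Thm}

So Kitaev's condition characterizes feasibility on the class of tasks with $\rank(P)\le r$, $|\mcA|\le k$ and $|\mcB|\le l$ if and only if $r\le2$ or $\min\{k,l\}\le1$. In the language of \cite{Zha10}, rank at most two means randomized correlation complexity at most one bit. To our knowledge, Part 2 is the first obstruction to such a task, with unboundedly many rounds and vanishing error, that is not an instance of Kitaev's bound.

\subsubsection{Consequence 1: Equilibrium generation}
In the $n$-city Battle of the Sexes, each player chooses a city in $[n]$ or stays home ($\bot$). If both choose city $i$, then Bob gets $a(i)$ and Alice gets $b(i)$. Otherwise both get $0$. Let $\mcA,\mcB$ be finite nonempty sets of nonzero, nonnegative utilities. A lottery $p$ on $[n]$ \emph{can be generated} if, for every $\epsilon>0$, one protocol has honest output $\epsilon$-close to a common sample of $p$ and is an $\epsilon$-Nash equilibrium for every $(a,b)\in\mcA\times\mcB$. A deviating player may change both the messages and the final choice.

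\begin{Thm}\label{thm:game}
Let $p$ have full support. If $p$ can be generated, then $\operatorname{Cov}_p(a,b)\le0$ for all $a\in\mcA$ and $b\in\mcB$. The converse holds if $n=2$, or if one of $\mcA,\mcB$ is a singleton. It fails for the uniform lottery on three cities with the utilities \eqref{eq:die}.
\end{Thm}

For a single game $G$ of this form, Zhang's quantity $\mathsf{QComm}_\epsilon(p,G)$ is therefore finite for all $\epsilon>0$ exactly when the two payoffs have nonpositive covariance.

\subsubsection{Consequence 2: Cheat detection}
Ambainis \cite{Amb04} and Mochon \cite{Moc04,Moc07} raised the question of how reliably a biased coin flip can be detected. Fix a coin with probabilities $p_0,p_1>0$. A \emph{region} is a nonempty compact convex subset of $\{q\in\mbR_+^2:q_0+q_1\le1\}$ that is closed under decreasing coordinates within $\mbR_+^2$. A pair of regions $(\Omega_A,\Omega_B)$ is \emph{attainable} if, for every $\epsilon>0$, some protocol flips the coin with honest error at most $\epsilon$ and has the following guarantee. The probabilities $(q_0,q_1)$ of honest Alice's outputs always lie within $\epsilon$ of $\Omega_A$, and those of honest Bob within $\epsilon$ of $\Omega_B$.

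\begin{Cor}\label{cor:coin}
The pair $(\Omega_A,\Omega_B)$ is attainable if and only if
\begin{equation}\label{eq:coin}
p_0a_0b_0+p_1a_1b_1\le\Big(\max_{q\in\Omega_A}a\cdot q\Big)\Big(\max_{q\in\Omega_B}b\cdot q\Big),\qquad\forall a,b\in\mbR_+^2.
\end{equation}
For the fair coin, $(\Omega,\Omega)$ is attainable if and only if $\Omega\supseteq\{q\in\mbR_+^2:q_0^2+q_1^2\le1/2\}$.
\end{Cor}

In the optimal symmetric tradeoff, a cheater who achieves bias $\beta$, conditioned on not being caught, is caught with probability at least $1-(1+4\beta^2)^{-1/2}$. The same method gives a protocol for any correlation that does not depend on the utilities at all.

\begin{Thm}\label{thm:univ}
Let $r,r'\in(1,\infty)$ with $1/r+1/r'=1$. For every $p$ and $\epsilon>0$ there is a protocol with honest error at most $\epsilon$ in which, for all nonnegative $a$ and $b$, a cheating Bob achieves $\av[a(x)]\le(1+\epsilon)\|a\|_{L_r(p)}$ and a cheating Alice achieves $\av[b(y)]\le(1+\epsilon)\|b\|_{L_{r'}(p)}$.
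\end{Thm}

For $r=2$, no set of outputs of probability $\mu$ under $p$ can be forced with probability above $(1+\epsilon)\sqrt\mu$. For a common output, this meets Kitaev's bound on all events at once.

\subsubsection{Approach}
By duality, a protocol exists if a certain inequality holds for every function that is operator monotone in each player's variables separately. We continue these functions analytically in all variables at once. The inequality then says that the atoms of a positive measure weigh no more than the whole measure. The proof does not use weak coin flipping as a subroutine. It is nonconstructive and gives no bound on the number of rounds.

For the impossibility, we build a potential function that never increases during a protocol. With two utilities per player, the operators that certify security need not commute, and the potential exploits this through a resolvent with coefficients in the von Neumann algebra of the free group.

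\subsection{More related work}
Point games, catalysts, and their duality with separately operator monotone functions are due to Kitaev and Mochon \cite{Moc07}; see also \cite{ACG16}. Section \ref{sec:moves} adapts this framework to several utilities per player. Existing protocols for weak coin flipping with vanishing bias come from explicit point games. Miller \cite{Mil20} used complex analysis in one variable to show that they need $\exp(\Omega(\epsilon^{-1/2}))$ rounds, and Qiu and Gu \cite{QG26} matched this bound.

The closest characterization to ours is \cite{HW11}, which treats coins with utilities supported on a single outcome. Mochon \cite{Moc04} ruled out linear cheat detection for strong coin flipping, and weak coin flipping with penalties is studied in \cite{AMMS25}. Classical random selection with guarantees of order $\sqrt\mu$ goes back to \cite{GGL98}. Kerenidis and Zhang \cite{KZ11} use weak coin flipping to reach payoffs at least those of a given correlated equilibrium, in a game extended by a checking stage. Their protocol depends on known utilities and may change the distribution. Deckelbaum \cite{Dec11} studies equilibria implemented by a pure state that is supplied to the players.

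\subsection*{Organization}
Section \ref{sec:pre} derives necessary conditions from potential functions. Section \ref{sec:pos} proves the positive results and Section \ref{sec:neg} proves the impossibility. The last section lists open problems.

\section{Preliminaries, monotones, and notation}\label{sec:pre}
Number the utilities $a_1,\dots,a_m$ and $b_1,\dots,b_{m'}$, and put $a_0=b_0=\one$. We write $a(x)$ for the vector $(a_0(x),\dots,a_m(x))$, and similarly $b(y)$. The symbol $\one$ also denotes an all-one vector, and $e_j$ is a standard basis vector. Identity tensor factors are often omitted.

\subsection{Certificates}
We purify the honest players. At time $t$ their state is $\psi_t\in H^A_t\otimes M_t\otimes H^B_t$, where $M_t$ is the message, and all three spaces are $\mbC$ at $t=0$. On her turn Alice applies an isometry $U_t:H^A_{t-1}\otimes M_{t-1}\to H^A_t\otimes M_t$, and Bob acts likewise. At the final time $T$ they apply projective measurements $\{P_x\}$ and $\{Q_y\}$ to their private spaces. We use Kitaev's semidefinite duality \cite{ABDR04,Moc07} in the following form, in which the index $y$ is treated as one more message.

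\begin{Fact}\label{fact:sdp}
Let $W_1,\dots,W_n\succeq0$ act on $H^A_T$. Suppose that whenever Bob interacts with honest Alice and then picks an index $y$, the expected value of $W_y$ is at most $v$. Then for every $v'>v$ there are operators $Z_t\succeq0$ on $H_t^A$ such that $Z_0=v'$, $Z_T\succeq W_y$ for all $y$, $Z_{t-1}\otimes I\succeq U_t^\dagger(Z_t\otimes I)U_t$ on Alice's turns, and $Z_{t-1}=Z_t$ on Bob's turns. The same holds with the players exchanged.
\end{Fact}

\subsection{Monotones}
A tuple of positive semidefinite matrices is \emph{admissible} if its sum is invertible. Operations and inequalities on tuples are componentwise.

\begin{Def}
A \emph{monotone} assigns to admissible tuples $a=(a_0,\dots,a_m)$ on $H^A$ and $b=(b_0,\dots,b_{m'})$ on $H^B$ a Hermitian operator $\Phi(a,b)$ on $H^A\otimes H^B$, depending continuously on $(a,b)$, such that
\begin{enumerate}
\item $\Phi(a\oplus a',b)=\Phi(a,b)\oplus\Phi(a',b)$, and $\Phi(S^\dagger aS,b)=S^\dagger\Phi(a,b)S$ for invertible $S$;
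\item $a\succeq a'$ implies $\Phi(a,b)\succeq\Phi(a',b)$;
\end{enumerate}
and likewise in $b$. It is \emph{tame} if, on tuples with $a_0=I$, $b_0=I$ and any fixed norm bound, it is a limit of polynomials in the $a_j\otimes I$ and $I\otimes b_k$, uniformly over all dimensions.
\end{Def}

For example, $a_j\otimes b_k$ is a tame monotone. The first part of the next lemma uses a standard block matrix argument \cite{Han80}.

\begin{Lem}\label{lem:jensen}
Let $\Phi$ be a monotone. Then $\Phi(V^\dagger aV,b)\succeq V^\dagger\Phi(a,b)V$ for injective $V$. Moreover,
\[
\Phi'(a,b)=\Phi(a,b)-\sum_{j,k}\Phi(e_j,e_k)\,a_j\otimes b_k
\]
is also a monotone.
\end{Lem}
\begin{proof}
Complete $V$ to an invertible matrix $S=[V\ V']$. For $\delta>0$ and large $\Lambda$ we have $S^\dagger a_jS\preceq(V^\dagger a_jV+\delta I)\oplus\Lambda I$ for all $j$. Apply $\Phi$, take the first diagonal block, and let $\delta\to0$.

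Applying this to $a\oplus a'$ and the map $V\xi=\xi\oplus\xi$ gives $\Phi(a+a',b)\succeq\Phi(a,b)+\Phi(a',b)$. The same holds in $b$. So for positive definite $\Delta$ and $b_k$,
\[
\Phi(a+\Delta e_j,b)-\Phi(a,b)\succeq\Phi(\Delta e_j,b)\succeq\sum_k\Phi(\Delta e_j,b_ke_k)=\sum_k\Phi(e_j,e_k)\,\Delta\otimes b_k.
\]
By continuity $\Phi'$ is nondecreasing in $a$. The argument for $b$ is symmetric.
\end{proof}

\begin{Lem}\label{lem:nec}
The inequality
\begin{equation}\label{eq:nec}
\av_{(x,y)\leftarrow p}\big[\Phi(a(x),b(y))\big]\le\Phi(\one,\one)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item The task is feasible and $\Phi$ is a monotone.
\item The lottery $p$ has full support and can be generated in the Battle of the Sexes, all utilities have mean $1$ under $p$, and $\Phi$ is a tame monotone. Here $x=y$ in \eqref{eq:nec}.
\end{enumerate}
\end{Lem}
\begin{proof}
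Take a sequence of protocols with $\epsilon\to0$. For each $j\ge1$ apply Fact \ref{fact:sdp} with $v'=1+o(1)$. In Case 1 use the single operator $\sum_xa_j(x)P_x$, and in Case 2 use $W_y=a_j(y)P_y$. Let $Z_t$ be the tuple of the resulting operators, with $I$ as component $0$. Define $Z'_t$ on Bob's side in the same way. On Alice's turn, Lemma \ref{lem:jensen} gives
\[
\Phi(Z_{t-1}\otimes I,Z'_t)\succeq\Phi\big(U_t^\dagger(Z_t\otimes I)U_t,Z'_t\big)\succeq U_t^\dagger\,\Phi(Z_t\otimes I,Z'_t)\,U_t.
\]
Bob's turn is symmetric, and $\Phi(a\otimes I,b)=\Phi(a,b)\otimes I$. Hence $\bra{\psi_t}\Phi(Z_t,Z_t')\ket{\psi_t}$ never increases. With $\psi=\psi_T$ we get
\begin{equation}\label{eq:pot}
\bra\psi\Phi(Z_T,Z'_T)\ket\psi\le\Phi(\one,\one)+o(1).
\end{equation}
In Case 1, $\Phi(Z_T,Z_T')\succeq\sum_{x,y}\Phi(a(x),b(y))P_x\otimes Q_y$, where the vector attached to $\bot$ is $e_0$. This gives \eqref{eq:nec} in the limit.

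In Case 2 put $\phi_y=Q_y\psi$ for $y\in[n]$. Then $\|\phi_y\|^2\to p(y)$, and up to $o(1)$ in norm we have $\phi_y=P_y\phi_y=P_y\psi$ and $\psi=\sum_y\phi_y$. Let $Z$ be component $j\ge1$ of $Z_T$. By \eqref{eq:pot} for the monotone $a_j\otimes b_0$,
\[
\sum_y\bra{\phi_y}Z-a_j(y)P_y\ket{\phi_y}\le1-\av_p[a_j]+o(1)=o(1).
\]
Every term is nonnegative, so $\bra{\phi_y}Z\ket{\phi_y}\to p(y)a_j(y)$.

Fix $\delta>0$ and let $f(t)=t/(1+\delta t)$, which is concave and operator monotone. The operator $D=f(Z)-f(a_j(y))P_y$ satisfies $0\preceq D\preceq I/\delta$. Jensen's inequality gives $\bra{\phi_y}D\ket{\phi_y}\to0$, so $D\phi_y\to0$. Thus $f(Z)\phi_y=f(a_j(y))\phi_y+o(1)$, and the same holds on Bob's side. Now apply $f$ to all components of $Z_T$ and $Z'_T$ except component $0$. This can only decrease the left side of \eqref{eq:pot}. By tameness, the new left side converges to that of \eqref{eq:nec} with $f$ applied to the utilities. Finally let $\delta\to0$.
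\end{proof}

With $\Phi=a_j\otimes b_k$, Case 1 is Kitaev's condition. After the utilities are scaled to have mean $1$, Case 2 is the covariance condition in Theorem \ref{thm:game}.

\section{Protocols from Cauchy transforms}\label{sec:pos}
Let $\mbH$ be the open upper half-plane. The \emph{Cauchy transform} of a finite positive measure $\nu$ on $\mbR$ is $H(z)=\int(t-z)^{-1}d\nu(t)$. We use the classical fact \cite{Don74} that a holomorphic function $H$ on $\mbH$ has this form if and only if $\im H\ge0$ and $y|H(\ii y)|$ stays bounded as $y\to\infty$. In that case
\begin{equation}\label{eq:mass}
\lim_{y\to\infty}yH(\ii y)=\ii\,\nu(\mbR),\qquad\lim_{y\downarrow0}yH(t+\ii y)=\ii\,\nu(\{t\}).
\end{equation}
All our positive results follow from one criterion.

\begin{Thm}\label{thm:crit}
Consider a task in which both players should output the same $i\in[n]$, with probability $p_i$. Suppose there are distinct reals $z_1,\dots,z_n$ and holomorphic functions $\alpha_0,\dots,\alpha_m$ and $\beta_0,\dots,\beta_{m'}$ on $\mbH$ such that each product $\alpha_j\beta_k$ is the Cauchy transform of a probability measure with mass $p_ia_j(i)b_k(i)$ at $z_i$, for every $i$. Then the task is feasible.
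\end{Thm}

\subsection{Moves and duality}\label{sec:moves}
A \emph{point} is a pair $(a,b)\in(0,\infty)^{m+1}\times(0,\infty)^{m'+1}$ with $a_0=b_0=1$. Let $J=(\one,\one)$. A \emph{configuration} is a finite list of points $(a^i,b^i)$ with weights $w_i\ge0$. It is \emph{realizable} if some protocol has the following properties.
\begin{itemize}
\item When both players are honest, the branch without abort ends in the subnormalized state $\sum_i\sqrt{w_i}\ket i\ket i$.
\item For any strategy of Bob, let $q_i$ be the probability that honest Alice has not aborted and her register reads $i$. Then $\sum_iq_ia^i_j\le1$ for all $j$. The symmetric condition holds for honest Bob and the $b^i_k$.
\end{itemize}
The empty protocol realizes the point $J$ with weight $1$.

A \emph{move of Alice} from $(w_i,a^i,b^i)_i$ to $(\tilde w_l,\tilde a^l,\tilde b^l)_l$ is a matrix $T$ such that
\[
T_{li}=0\text{ unless }\tilde b^l=b^i,\qquad T\sqrt w=\sqrt{\tilde w},\qquad T^\dagger\diag(\tilde a^l_j)_l\,T\preceq\diag(a^i_j)_i\quad(0\le j\le m).
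\]
Moves of Bob are defined symmetrically.

\begin{Lem}
A move takes a realizable configuration to a realizable one.
\end{Lem}
\begin{proof}
Bob applies $\ket i\mapsto\ket{b^i}\ket i$, where distinct vectors $b$ label orthogonal states, and sends the second register. Alice applies the Kraus operator $L=\sum_{l,i}T_{li}\ket{l,l}\bra{i,i}$ to her register and the message, and aborts otherwise. The case $j=0$ shows that $L$ is a contraction. She returns the message. Bob applies the Kraus operator $\sum_l\ket l\bra{\tilde b^l,l}$, and aborts otherwise.

The honest state changes as required. Alice's guarantee is preserved because $L^\dagger(\diag(\tilde a_j)\otimes I)L\preceq\diag(a_j)\otimes I$. Bob's is preserved because the label $b$ stays with him, and he accepts $l$ only if $\tilde b^l$ equals it.
\end{proof}

Merging copies of a point, splitting a point into copies, and discarding weight are moves. So we may regard configurations as finitely supported measures. Write $w\to\tilde w$ if finitely many moves lead from $w$ to $\tilde w$. This relation respects sums and positive scaling, so $\mcK=\{w-\tilde w:w\to\tilde w\}$ is a convex cone. Moves never increase total weight. One-dimensional moves show that $\delta_J\to c\,\delta_Q$ for every point $Q$ and all small $c>0$.

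Call a real function $F$ on points \emph{valid} if $\int F\,dw\ge\int F\,d\tilde w$ whenever $w\to\tilde w$.

\begin{Lem}\label{lem:dual}
Let $\mu$ be a configuration with $\int F\,d\mu\le F(J)$ for every valid $F$. Then $(1-\epsilon)^2\mu$ is realizable for every $\epsilon\in(0,1)$.
\end{Lem}
\begin{proof}
For finitely supported signed measures $\nu$, define $\pi(\nu)=\inf\{t:t\delta_J-\nu\in\mcK\}$. For each point $Q$, the cone contains $\delta_Q$ and $C\delta_J-\delta_Q$ for some $C$, so $\pi(\nu)<\infty$. Also $\pi(\nu)$ is at least the total weight of $\nu$. Thus $\pi$ is finite and sublinear. By the Hahn--Banach theorem there is a linear functional $F\le\pi$ with $F(\mu)=\pi(\mu)$. It is nonnegative on $\mcK$, so it is integration against a valid function. Hence $\pi(\mu)\le F(\delta_J)\le\pi(\delta_J)\le1$.

It follows that $\delta_J-(1-\epsilon)\mu=w-\tilde w$ for some $w\to\tilde w$. Then
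\[
\delta_J+w\ \to\ \delta_J+\tilde w=(1-\epsilon)\mu+w,
\]
so $w$ acts as a catalyst. For a large integer $N$ and $c=(1-\epsilon)/N$ we have $\epsilon\delta_J\to cw$. Starting from $\delta_J$, create $cw$ in this way, apply the displayed transition $N$ times at scale $c$, and discard $cw$.
\end{proof}

\subsection{Analytic continuation of valid functions}
Fix a valid $F$. Extend it to all pairs of positive vectors so that it is homogeneous of degree one in $a$ and in $b$. Discarding shows that $F\ge0$, and one-dimensional moves show that $F$ is nondecreasing in every coordinate. Put $g(s,t)=F(e^s,e^t)$ on $\mbR^d$, where $d=m+m'+2$. Then $g(u+v)\le e^{2\|v\|_\infty}g(u)$, so $g$ is continuous. Let
\[
\Theta=\big([0,1]^{m+1}\times\{0\}\big)\cup\big(\{0\}\times[0,1]^{m'+1}\big),\qquad\Sigma=\operatorname{conv}(\Theta\cup-\Theta).
\]

\begin{Lem}\label{lem:line}
For $u\in\mbR^d$ and $\theta\in\Theta$, the function $x\mapsto g(u+x\theta)$ extends holomorphically to the strip $\{x+\ii\varphi:|\varphi|<\pi\}$. The extension has modulus at most $g(u+x\theta)/\cos(\varphi/2)$, and it has nonnegative imaginary part for $\varphi\ge0$.
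\end{Lem}
\begin{proof}
By symmetry, consider $f(\lambda)=F\big((e^{s_j}\lambda^{\theta_j})_j,b\big)$ with $b_0=1$. We claim that $f$ is operator monotone on $(0,\infty)$. Let $X\succeq\tilde X\succ0$ and let $\xi$ be a vector. Put $G_j=e^{s_j}X^{\theta_j}$ and $\tilde G_j=e^{s_j}\tilde X^{\theta_j}$. Then $G_j\succeq\tilde G_j$ by the L\"owner--Heinz inequality.

Choose an orthonormal eigenbasis of $X$ in which $\xi$ has nonnegative coordinates. In this basis, define a configuration by $\diag(a_j)=G_0^{-1}G_j$ and $\sqrt w=G_0^{1/2}\xi$, with second component $b$ throughout. Then $\int F\,dw=\bra\xi f(X)\ket\xi$. Do the same for $\tilde X$. The operator $T=\tilde G_0^{1/2}G_0^{-1/2}$ is a move between these configurations, because
\[
T^\dagger\tilde G_0^{-1}\tilde G_jT=G_0^{-1/2}\tilde G_jG_0^{-1/2}\preceq G_0^{-1}G_j.
\]
This proves the claim.

By L\"owner's theorem \cite{Don74}, $f(\lambda)=c_0+c_1\lambda+\int_0^\infty\frac{\lambda}{\lambda+t}\,d\nu(t)$ with $c_0,c_1,\nu\ge0$. The lemma follows, since $|re^{\ii\varphi}+t|\ge(r+t)\cos(\varphi/2)$.
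\end{proof}

The extension in the next lemma is an instance of the flat tube theorem of Malgrange and Zerner \cite{Eps66}. We give the Fourier proof because we need the growth bound.

\begin{Lem}\label{lem:tube}
The function $g$ extends holomorphically to the open convex set $\mcT=\mbR^d+\ii\bigcup_{0<\varphi<\pi}\varphi\Sigma$. If $\im s$ and $\im t$ have nonnegative coordinates and $\max_j\im s_j+\max_k\im t_k<\pi$, then $(s,t)\in\mcT$ and $\im g(s,t)\ge0$.
\end{Lem}
\begin{proof}
Fix $u\in\mbR^d$ and let $h(v)=g(u+v)e^{-v\cdot v}$. In the Fourier integral of $h$, shift the contour by $\pm\ii\varphi'\theta$, where $\theta\in\Theta$ and $0<\varphi'<\pi$. Lemma \ref{lem:line} justifies the shift and gives
\[
|\hat h(\xi)|\le C_{\varphi'}\,g(u)\exp\Big(-\varphi'\max_{\theta\in\Theta}|\theta\cdot\xi|\Big),
\]
with a constant independent of $u$. The maximum is a norm of $\xi$. So for $\varphi<\varphi'$ the inversion integral converges uniformly for $\im v\in\varphi\Sigma$. This extends $g$ to $\mcT$. By uniqueness the extension does not depend on $u$, and
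\begin{equation}\label{eq:growth}
|g(u+\ii v)|\le C'_\varphi\,g(u),\qquad\forall u\in\mbR^d,\ \forall v\in\varphi\Sigma.
\end{equation}

Now write $s=\sigma+\ii\varphi_1\theta$ and $t=\tau+\ii\varphi_2\theta'$, where $\sigma,\tau$ are real, $\theta,\theta'$ have coordinates in $[0,1]$, $\varphi_1,\varphi_2\ge0$, and $\varphi=\varphi_1+\varphi_2<\pi$. We may assume $\varphi>0$. On the strip $0\le\im w\le\varphi$ consider
\[
k(w)=g\big(\sigma+w\theta,\ \tau+(\ii\varphi-w)\theta'\big).
\]
On each boundary line one of the two arguments is real, so $\im k\ge0$ there by Lemma \ref{lem:line}. By \eqref{eq:growth}, monotonicity and homogeneity, $|k(w)|=O(e^{|\re w|})$. Choose $1<\gamma<\pi/\varphi$. For every $\eta>0$, the harmonic function
\[
\im k(x+\ii y)+\eta\cosh(\gamma x)\cos\big(\gamma(y-\varphi/2)\big)
\]
is nonnegative on the boundary and for large $|x|$. It is therefore nonnegative on the whole strip. Letting $\eta\to0$ at $w=\ii\varphi_1$ gives $\im g(s,t)\ge0$.
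\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}
Replace $a_j$ by $(a_j+\eta a_0)/(1+\eta)$ and $\alpha_j$ by $(\alpha_j+\eta\alpha_0)/(1+\eta)$, and treat $b_k,\beta_k$ likewise. This preserves the hypothesis, and it suffices to prove feasibility for each $\eta>0$. So we may assume that all utilities are strictly positive. By Lemma \ref{lem:dual}, it is enough to show that
\begin{equation}\label{eq:goal}
\sum_ip_iF(a(i),b(i))\le F(J)
\end{equation}
for every valid $F$. The players then realize the list with weights $(1-\epsilon)^2p_i$ and measure their registers.

Let $N$ be a rank-one matrix with all entries in $\mbH$. With principal logarithms, the number $\log N_{jk}+\log N_{00}-\log N_{j0}-\log N_{0k}$ lies in $2\pi\ii\mathbb Z$ and has imaginary part in $(-2\pi,2\pi)$, so it is $0$. Hence $\log N_{jk}=s_j+t_k$ for some $s,t$. Shift $(s,t)$ by a multiple of $(\one,-\one)$ so that $\min_j\im s_j=0$. Then Lemma \ref{lem:tube} applies, and $\hat F(N)=g(s,t)$ has nonnegative imaginary part.

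The derivative of $g$ in the direction $(\one,-\one)$ vanishes on $\mbR^d$, and hence on $\mcT$. Since $\mcT$ is convex, every shift that stays in $\mcT$ gives the same value. Since $\mcT$ is open, $\hat F$ is continuous, and it is holomorphic along holomorphic families of such matrices. By homogeneity, $\hat F(yN)=y\hat F(N)$ for $y>0$, and $\hat F(\ii\,ab^{\mathsf T})=\ii F(a,b)$ for positive vectors $a,b$.

Take $N(z)=(\alpha_j(z)\beta_k(z))_{jk}$ and $H(z)=\hat F(N(z))$. Then $H$ is holomorphic on $\mbH$ and $\im H\ge0$. Applying \eqref{eq:mass} to the entries of $N$ gives
\[
\lim_{y\to\infty}yH(\ii y)=\ii F(J),\qquad\lim_{y\downarrow0}yH(z_i+\ii y)=\ii\,p_iF(a(i),b(i)).
\]
So $H$ is the Cauchy transform of a positive measure of total mass $F(J)$, with mass $p_iF(a(i),b(i))$ at $z_i$. This proves \eqref{eq:goal}. $\Box$

\subsection{Applications of the criterion}
Suppose that $p(x,y)=\sum_{i=1}^np_i\kappa_i(x)\lambda_i(y)$, where $p_i>0$ and $\kappa_i,\lambda_i$ are distributions. The players can generate a common $i$ and then sample locally. This replaces a utility $a$ by $i\mapsto\av_{\kappa_i}[a]$, and similarly for $b$, and it preserves \eqref{eq:K}. Such a decomposition always exists. If $\rank(P)\le2$, then one exists with $n\le2$, because the nonnegative rank then equals the rank \cite{CR93}. So we only need to treat common outputs, and the case $n=1$ is trivial.

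\subsubsection{One utility on one side}
Let $\mcA=\{a\}$, taking $a=\one$ if $\mcA$ is empty. For $\eta\in(0,1)$ choose distinct positive numbers $x_i\ne1$ with $(1-\eta)a(i)\le x_i\le(1-\eta)a(i)+\eta$. The utility $a_1(i)=x_i$ still satisfies \eqref{eq:K}, and it suffices to treat it for every $\eta$. Set $z_i=1/(x_i-1)\notin\{0,-1\}$ and
\[
\alpha_0=1,\qquad\alpha_1(z)=1+\frac1z,\qquad\beta_k(z)=\sum_i\frac{p_ib_k(i)}{z_i-z}+\frac{1-\av_p[b_k]}{-1-z}.
\]
The identity $\frac{1+1/z}{t-z}=\frac{1+1/t}{t-z}+\frac1{tz}$ gives
\[
\alpha_1(z)\beta_k(z)=\sum_i\frac{p_ix_ib_k(i)}{z_i-z}+\frac{1-\av_p[a_1b_k]}{0-z}.
\]
Kitaev's condition says exactly that the masses at $-1$ and $0$ are nonnegative. Theorem \ref{thm:crit} applies. The case $|\mcB|\le1$ is symmetric.

\subsubsection{Two outcomes}
Label the outcomes $0,1$ and write $\langle a,b\rangle=\av_p[ab]$. By mixing with $\one$ as before, assume that the members of $\mcA$ are strictly positive. Let $K\subset\mbR_+^2$ be the polygon of vectors dominated by a convex combination of $\mcA\cup\{\one\}$, and let $K^\circ=\{b\ge0:\langle a,b\rangle\le1\ \forall a\in K\}$. By \eqref{eq:K}, $\mcB\cup\{\one\}\subset K^\circ$.

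Walk along the upper right boundary of $K$, carrying a point $a$ and a supporting line $\langle\cdot,b\rangle=1$ through it. Start with the vertical line at the rightmost undominated vertex, and finish with the horizontal line at the topmost one. Each step either \emph{rotates} the line about the point or \emph{slides} the point along the line. The pair $(\one,\one)$ lies on this walk, and we make it a stop. This gives distinct pairs $(a^t,b^t)$ for $0\le t\le T$, with $(a^{t_*},b^{t_*})=(\one,\one)$ for some $0<t_*<T$.

Every member of $K$ is dominated by a convex combination of the $a^t$. Since $K=\{a\ge0:\langle a,b^t\rangle\le1\ \forall t\}$, linear programming duality gives the same for $K^\circ$ and the $b^t$. It therefore suffices to treat the utilities $a^t$ and $b^t$, with $t_*$ in the role of the index $0$.

The numbers
\[
\zeta_t=p_1a^t(1)b^t(1)=1-p_0a^t(0)b^t(0)
\]
increase strictly from $0$ to $1$, and $\zeta_{t_*}=p_1$. Let $\rho_t(z)=(z-\zeta_t)/(z-\zeta_{t-1})$. Define rational functions by $\alpha_{t_*}=\beta_{t_*}=1$ and
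\[
(\alpha_t,\beta_t)=\begin{cases}(\rho_t\alpha_{t-1},\ \beta_{t-1})&\text{if step $t$ slides},\\(\alpha_{t-1},\ \rho_t\beta_{t-1})&\text{if step $t$ rotates}.\end{cases}
\]
Induction outward from $t_*$ gives $\alpha_t(0)=a^t(1)$ and $\alpha_t(1)=a^t(0)$, and likewise for $\beta_t$ and $b^t$. Put
\[
\gamma(z)=\frac{p_1}{0-z}+\frac{p_0}{1-z}=\frac1{1-z}\prod_{r=1}^{t_*}\rho_r(z).
\]
Then
\[
\alpha_t\beta_{t'}\gamma=\frac1{1-z}\prod_{\text{slides }r\le t}\rho_r\prod_{\text{rotations }r\le t'}\rho_r.
\]
For $z\in\mbH$, the argument of $\rho_r(z)$ is the angle that the interval $(\zeta_{r-1},\zeta_r)$ subtends at $z$. The argument of $1/(1-z)$ is the angle subtended by $(1,\infty)$. These intervals are disjoint, so the product lies in $\mbH$. It is asymptotic to $-1/z$, so it is the Cauchy transform of a probability measure. Its masses at $0$ and $1$ are $p_1a^t(1)b^{t'}(1)$ and $p_0a^t(0)b^{t'}(0)$. Theorem \ref{thm:crit} applies to the functions $\alpha_t$ and $\beta_{t'}\gamma$. This completes Part 1 of Theorem \ref{thm:main}.

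\subsubsection{The remaining positive statements}
\emph{Theorem \ref{thm:game}, sufficiency.} Scale all utilities to have mean $1$. The covariance condition is then \eqref{eq:K}, so the task is feasible. Let each player go to the city that he or she outputs, and stay home on abort. Honest play earns $1-O(\epsilon)$. A deviating Bob earns at most $\av[a(x)]\le1+\epsilon$, and the same holds for Alice.

\medskip\noindent\emph{Corollary \ref{cor:coin}.} Denote the two maxima in \eqref{eq:coin} by $h_A(a)$ and $h_B(b)$. For necessity, apply \eqref{eq:K} to $a/(h_A(a)+\eta)$ and $b/(h_B(b)+\eta)$, and let $\eta\to0$. Conversely, assume \eqref{eq:coin}. Since $h_B(\one)\le1$, we have $h_A(a)\ge\av_p[a]>0$ for $a\ne0$, and likewise for $h_B$. So any finite families of utilities $a/h_A(a)$ and $b/h_B(b)$ satisfy \eqref{eq:K} and give a feasible task. By compactness, finitely many such constraints cut out each region to within $\epsilon$.

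For the fair coin with equal regions, \eqref{eq:coin} is equivalent to $h_A(a)\ge\|a\|_2/\sqrt2$ for all $a\ge0$. One direction takes $b=a$, and the other is the Cauchy--Schwarz inequality. This says that the region contains the stated quarter disc.

\medskip\noindent\emph{Theorem \ref{thm:univ}.} Use the support of $p$ as the set of common outcomes. Take finite $\epsilon$-nets, in the supremum norm and containing $\one$, of the nonnegative unit vectors of $L_r(p)$ and $L_{r'}(p)$. With any distinct reals $z_i$ and principal roots, put
\[
\alpha_j(z)=\Big(\sum_i\frac{p_ia_j(i)^r}{z_i-z}\Big)^{1/r},\qquad\beta_k(z)=\Big(\sum_i\frac{p_ib_k(i)^{r'}}{z_i-z}\Big)^{1/r'}.
\]
Their product is a weighted geometric mean of two points of $\mbH$, so it lies in $\mbH$. By \eqref{eq:mass} it has total mass $1$, and mass $p_ia_j(i)b_k(i)$ at $z_i$. Apply Theorem \ref{thm:crit} and rescale $\epsilon$.

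\section{An obstruction beyond Kitaev's bound}\label{sec:neg}
We now treat the task \eqref{eq:die}. The vectors attached to its three outcomes are
\[
\begin{array}{lll}
a(1)=(1,3,2),&a(2)=(1,0,0),&a(3)=(1,0,1),\\
b(1)=(1,1,0),&b(2)=(1,2,0),&b(3)=(1,0,3),
\end{array}
\]
with coordinates numbered $0,1,2$. They satisfy
\begin{equation}\label{eq:fact}
\one\one^{\mathsf T}=\frac13\sum_{i=1}^3a(i)b(i)^{\mathsf T}+e_1e_2^{\mathsf T}+\frac13e_2e_1^{\mathsf T},
\end{equation}
so Kitaev's condition holds. We will construct a tame monotone that violates \eqref{eq:nec}.

For a triple $v=(v_0,v_1,v_2)$, define $X_1,X_2,X_3$ by $v=\sum_iX_ia(i)$, that is,
\[
v_0=X_1+X_2+X_3,\qquad v_1=3X_1,\qquad v_2=2X_1+X_3.
\]
Let $\mathcal C$ consist of the following four real bilinear forms $c(v,b)=\sum_{j,k}c_{jk}b_kv_j$:
\begin{equation}\label{eq:forms}
b_1v_0-b_0(X_1+2X_2),\qquad b_1v_1-3b_0X_1,\qquad b_2v_0-3b_0X_3,\qquad b_2v_2-3b_0X_3.
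\end{equation}
They vanish at all six pairs in \eqref{eq:fact}, namely $(\one,\one)$, the three pairs $(a(i),b(i))$, $(e_1,e_2)$ and $(e_2,e_1)$.

The plan is as follows. A linear term minus a quadratic expression in these forms gives a monotone that takes the same value on the two sides of \eqref{eq:fact}. We show that it has enough slack to absorb a further term that separates the two sides. The slack comes from a spectral gap.

\subsection{A spectral gap}
Let $\mathbb F_2$ be the free group on $g_1,g_2$, and let $\mathfrak M$ be its group von Neumann algebra, in which we regard $g_1,g_2$ as unitaries. The algebra $\mathfrak M$ acts on $\ell^2(\mathbb F_2)$ by left and by right multiplication. The two actions commute, and they agree on the basis vector $\omega$ of the identity element. We write $vR$ for the right action of $R$ on $v$.

By Borel functional calculus, choose self-adjoint $h_1,h_2\in\mathfrak M$ with spectra in $[4,4+2\pi]$ and $e^{\ii h_s}=g_s$. Let $\mathfrak A$ be the unital $C^*$-algebra they generate. Define
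\[
R_2=(h_1-1)^{-1},\qquad R_0=\frac{1-R_2}2,\qquad R_1=\rho_3\Big(\frac{h_2}3-\rho_3\Big)^{-1}\rho_3,\quad\text{where }\rho_3=\frac{1+R_2}2.
\]
Since $R_2\preceq1/3$, $\rho_3\preceq2/3$ and $h_2\succeq4$, the $R_j$ are positive invertible elements of $\mathfrak A$. Put also $\rho_1=R_0+3R_1+2R_2$ and $\rho_2=R_0$, so that $\rho_i=\sum_ja_j(i)R_j$ for $i=1,2,3$. Finally, let $d_1=(1+\rho_1)^{-1}$ and $d_2=\rho_3^{-1}$. We will use the identities
\begin{equation}\label{eq:ids}
\rho_2+\rho_3=1,\qquad\rho_3-\rho_2=R_2,\qquad2\rho_3R_2^{-1}=h_1,\qquad d_2-3d_1=3h_2^{-1}.
\end{equation}
The last one holds because $1+\rho_1=3(R_1+\rho_3)$ and $\rho_3^{-1}-(R_1+\rho_3)^{-1}=(\rho_3+\rho_3R_1^{-1}\rho_3)^{-1}$.

\begin{Lem}\label{lem:gap}
There is a constant $C$ with the following property. For every finite-dimensional space $H$, all $b_0,b_1,b_2\succeq0$ on $H$ with sum $I$, and all $v_0,v_1,v_2\in H\otimes\ell^2(\mathbb F_2)$,
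\[
\sum_j\|v_j\|^2\le C\bigg(\sum_{c\in\mathcal C}\|c(v,b)\|^2+\Big\|\sum_jv_jR_j\Big\|^2\bigg).
\]
\end{Lem}
\begin{proof}
Suppose not. Then there is a sequence of instances with $\sum_j\|v_j\|^2=1$ in which all terms on the right tend to $0$. Write $\approx$ for equality up to a vector whose norm tends to $0$. We will produce an almost invariant vector for the free group, in the spirit of Connes's criterion for injectivity \cite{Con76}.

\medskip\noindent\emph{Step 1: The $b_k$ act as right multiplications.} Put $Y=X_2-X_3$. From $\sum_iX_i\rho_i=\sum_jv_jR_j\approx0$ and \eqref{eq:ids} we get
\begin{equation}\label{eq:elim}
X_2\approx-X_1\rho_1+Y\rho_3,\qquad X_3\approx-X_1\rho_1-Y\rho_2.
\end{equation}
In particular, the norm of the row $X=(X_1,Y)$ is bounded and eventually bounded away from $0$.

The first two forms in \eqref{eq:forms} give $b_1X_1\approx b_0X_1$ and $b_1(X_2+X_3)\approx2b_0X_2$. Substituting \eqref{eq:elim} yields $b_1YR_2\approx2b_0Y\rho_3$, that is, $b_1Y\approx b_0Yh_1$.

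The difference of the last two forms gives $b_2(X_1-X_2)\approx0$. So with $\xi=b_2Y\rho_3$ we have $b_2X_1\approx\xi d_1$ and $b_2Y=\xi d_2$. Since $v_0\approx X_1(1-2\rho_1)+Y(2\rho_3-1)$, it follows that
\[
b_2v_0\approx\xi(3d_1-d_2)=-3\xi h_2^{-1}.
\]
The third form now gives $\xi\approx b_0(X_1\rho_1+Y\rho_2)h_2$. Altogether $b_kX\approx b_0XT_k$, where $T_0=I$ and
\[
T_1=\begin{bmatrix}1&0\\0&h_1\end{bmatrix},\qquad T_2=\begin{bmatrix}\rho_1\\\rho_2\end{bmatrix}h_2\begin{bmatrix}d_1&d_2\end{bmatrix}.
\]

Let $\Gamma_0=\diag(d_1\rho_1^{-1},d_2\rho_2^{-1})$ and $\Gamma_k=\Gamma_0T_k$. Here $d_1$ commutes with $\rho_1$, and $d_2,\rho_2,h_1$ commute with one another. So $\Gamma_0$ and $\Gamma_1$ are positive and invertible. Also $\Gamma_2=[d_1\ d_2]^\dagger h_2[d_1\ d_2]\succeq0$. Put $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$. Summing over $k$ gives $X\approx b_0X\Gamma_0^{-1}\Gamma$, and hence $b_kX\approx X\Gamma^{-1}\Gamma_k$. For $X'=X\Gamma^{-1/2}$ and the self-adjoint elements $\tau_k=\Gamma^{-1/2}\Gamma_k\Gamma^{-1/2}$, we conclude that $b_kX'\approx X'\tau_k$. Therefore
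\begin{equation}\label{eq:inter}
q(b)X'\approx X'q(\tau)\quad\text{for every fixed noncommutative polynomial }q.
\end{equation}

\noindent\emph{Step 2: The $\tau_k$ generate $M_2(\mathfrak A)$.} Let $\mathfrak B\subseteq M_2(\mathfrak A)$ be the norm-closed unital algebra generated by the $\Gamma^{-1}\Gamma_k$. The element $\Gamma^{-1}\Gamma_0$ is similar to a positive invertible one, so its inverse is a limit of polynomials in it. Hence $T_1,T_2\in\mathfrak B$.

Since $T_1$ is self-adjoint and $h_1\succeq4$, the algebra $\mathfrak B$ contains both diagonal matrix units, and its $(2,2)$ corner contains all continuous functions of $h_1$. These include $\rho_2^{-1}$ and $d_2^{-1}$. The corner also contains the entry $\rho_2h_2d_2$ of $T_2$. So it contains $h_2$, and it equals $\mathfrak A$. The off-diagonal entries of $T_2$ are invertible in $\mathfrak A$, which gives $\mathfrak B=M_2(\mathfrak A)$. Conjugating by $\Gamma^{1/2}$ proves the claim.

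\medskip\noindent\emph{Step 3: The contradiction.} By Step 2 there are formally self-adjoint polynomials $q_1,q_2$ with $\|q_s(\tau)-\diag(h_s,h_s)\|\le1/10$. The operators $u_s=e^{\ii q_s(b)}$ are unitaries on $H$. The $q_s(b)$ are uniformly bounded, so \eqref{eq:inter} extends to these exponentials. Hence
\[
\|u_s^{\pm1}X'g_s^{\mp1}-X'\|\le\|X'\|/10+o(1),\qquad s=1,2.
\]
So the operator $v\mapsto\sum_{s=1,2}(u_svg_s^{-1}+u_s^{-1}vg_s)$ on $H\otimes\ell^2(\mathbb F_2)$ has norm at least $3.6-o(1)$.

This operator is the adjacency operator of the $4$-regular tree, with a unitary on each directed edge and its inverse on the reversed edge. A tree has no cycles, so a change of basis of $H$ at each vertex removes the unitaries. The norm is therefore $2\sqrt3<3.5$, by Kesten's theorem \cite{Kes59}.
\end{proof}

\subsection{The monotone}
For admissible triples $a,b$, let $A=\sum_ja_j$ and $B=\sum_kb_k$. Let $R(a)=\sum_ja_j\otimes R_j$, with $\mathfrak M$ acting on the left. This operator is positive and invertible. Define
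\[
r(a)=(I\otimes\bra\omega)\,R(a)^{-1}\,(I\otimes\ket\omega),\qquad s(a)=a_1-a_0,\qquad c(a,b)=\sum_{j,k}c_{jk}\,a_j\otimes b_k,
\]
and
\begin{equation}\label{eq:Phi}
\Phi(a,b)=L\,A\otimes B-\sum_{c\in\mathcal C}c(a,b)\big(r(a)\otimes B^{-1}\big)c(a,b)+\eta\,\big(s(a)r(a)s(a)\big)\otimes B.
\end{equation}

\begin{Lem}\label{lem:Phi}
There are constants $L,\eta>0$ for which $\Phi$ is a tame monotone.
\end{Lem}
\begin{proof}
Continuity and the rule for direct sums are clear. The rule for congruences follows from $r(S^\dagger aS)=S^{-1}r(a)(S^\dagger)^{-1}$. If $a_0$ and $b_0$ are identities and the tuples are bounded, then the spectra of $R(a)$ and $B$ lie in a fixed compact subset of $(0,\infty)$. Approximating $1/t$ by polynomials shows that $\Phi$ is tame.

It remains to show that $\bra\psi\Phi(a,b)\ket\psi$ has nonnegative derivative when one component moves in a direction $\Delta\succeq0$. Choose $\kappa,C_0>0$ with $\kappa\preceq R_j\preceq1/\kappa$ and $|c_{jk}|\le C_0$ throughout, and let $L=8C_0^2/\kappa+\kappa/2$. Identify $\psi$ with $\psi\otimes\omega$, and put
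\[
v_l=R(a)^{-1}a_l\psi,\qquad x_c=R(a)^{-1}B^{-1}c(a,b)\psi=B^{-1}c(v,b).
\]

\emph{Moving $a_j$.} Use the seminorm $|x|^2=\bra x\Delta\otimes B\ket x$. The derivative of the first two terms of \eqref{eq:Phi} is
\[
L|\psi|^2+\sum_c\Big(\bra{x_c}\Delta\otimes B\otimes R_j\ket{x_c}-2\re\bra{x_c}\Delta\otimes\textstyle\sum_kc_{jk}b_k\ket\psi\Big).
\]
Since $-C_0B\preceq\sum_kc_{jk}b_k\preceq C_0B$, this is at least
\begin{equation}\label{eq:slack}
L|\psi|^2+\sum_c\big(\kappa|x_c|^2-2C_0|x_c|\,|\psi|\big)\ge\frac\kappa2\Big(|\psi|^2+\sum_c|x_c|^2\Big).
\end{equation}
With $y=R(a)^{-1}s(a)\psi=v_1-v_0$, the derivative of the third term is at least
\begin{equation}\label{eq:third}
-\eta\big(|y|^2/\kappa+2|y|\,|\psi|\big).
\end{equation}
The left and right actions commute and agree on $\omega$, so $\sum_lv_lR_l=R(a)^{-1}R(a)\psi=\psi$. Apply Lemma \ref{lem:gap} on $H^A\otimes H^B$ to the vectors $(\Delta\otimes B)^{1/2}v_l$ and the operators $I\otimes B^{-1/2}b_kB^{-1/2}$. On these arguments the form $c$ equals $(\Delta\otimes B)^{1/2}x_c$. We get
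\[
\sum_l|v_l|^2\le C\Big(\sum_c|x_c|^2+|\psi|^2\Big).
\]
So \eqref{eq:slack} outweighs \eqref{eq:third} for some $\eta>0$ that depends only on $\kappa$ and $C$.

\emph{Moving $b_k$.} The third term is nondecreasing, because $s(a)r(a)s(a)\succeq0$. Now use the seminorm $|x|^2=\bra xA\otimes\Delta\ket x$. The derivative of the first two terms is
\[
L|\psi|^2+\sum_c\Big(\bra{x_c}R(a)\otimes\Delta\ket{x_c}-2\re\bra{x_c}\textstyle\sum_jc_{jk}a_j\otimes\Delta\ket\psi\Big).
\]
Since $R(a)\succeq\kappa A$ and $-C_0A\preceq\sum_jc_{jk}a_j\preceq C_0A$, the bound \eqref{eq:slack} holds again.
\end{proof}

\subsection{Proof of the impossibility}
Let $\Phi'$ be obtained from $\Phi$ as in Lemma \ref{lem:jensen}. It is a tame monotone. By \eqref{eq:fact},
\[
\frac13\sum_i\Phi'(a(i),b(i))-\Phi'(\one,\one)=\frac13\sum_i\Phi(a(i),b(i))+\Phi(e_1,e_2)+\frac13\Phi(e_2,e_1)-\Phi(\one,\one).
\]
We evaluate the right side one term of \eqref{eq:Phi} at a time. The first term is bilinear, so it cancels by \eqref{eq:fact}. The second vanishes at all six pairs. The third is nonnegative everywhere, is zero at $(\one,\one)$, and is positive at $(a(1),b(1))$.

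The difference is therefore positive, and $\Phi'$ violates \eqref{eq:nec}. Case 1 of Lemma \ref{lem:nec} gives Part 2 of Theorem \ref{thm:main}. All utilities in \eqref{eq:die} have mean $1$, so Case 2 gives the last statement of Theorem \ref{thm:game}. $\Box$

\section{Concluding remarks and open problems}
Kitaev's condition decides every task of rank at most two and every task with a single utility on one side. It stops doing so at rank three with two utilities per player. Several questions remain.
\begin{enumerate}
\item {\bf (Beyond the threshold)} We do not classify the individual tasks outside these two classes. Theorem \ref{thm:univ} shows that many of them are feasible. Is feasibility decidable?
\item {\bf (Size of the gap)} We have not computed the least error for the task \eqref{eq:die}. Can Kitaev's condition be off by an arbitrarily large factor on larger tasks?
\item {\bf (Rounds)} Can the factorization in Theorem \ref{thm:crit} be turned into an explicit protocol? Which of its features control the number of rounds?
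\item {\bf (More players)} What replaces the threshold for three or more players, when all but one of them may collude?
\end{enumerate}

\end{document}
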